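# Error Bounds for Scale-Free Bregman Denoising and the Price of Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether the regularizer of a Bregman denoiser can be chosen without knowing the units of the variables. For $p\times p$ Gaussian precision matrices with $k$ nonzero entries that are well conditioned after rescaling, we determine the best worst-case error of any convex regularizer, in symmetrized Bregman divergence. With $n$ samples, and up to logarithmic factors, it is $\sqrt{kp/n}$ for $n\le p$ and $p\sqrt k/n$ for $n\ge p$, whereas a nonconvex regularizer attains $k/n$. The upper bound comes from an explicit, tractable penalty that is both convex and scale invariant. Over a wide high-dimensional range, the bounds match up to constants.**

## I. Introduction

In most exponential families, the size of the noise depends on the signal. A sample covariance, for instance, fluctuates in proportion to the standard deviations of the two variables involved. The right amount of regularization therefore depends on the parameter being estimated.

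One might hope to build this dependence into the penalty, so that one function is correctly tuned at every structured parameter. In this work we determine how far a *convex* penalty can do so for sparse precision matrices.

### A. Bregman Denoising

Jalali, Saunderson, Fazel and Hassibi [1] study the Bregman denoiser $\widehat\theta=(\nabla\Psi+\partial f)^{-1}(\bar x)$, where $\Psi$ is a log-partition function and $f$ is convex. They identify $\partial f(\theta_0)$ as the set of exactly denoisable perturbations. They then bound a normalized symmetrized Bregman divergence by the distance from the noise to this set.

Their main example is $\Psi=-\log\det$. Given i.i.d. samples $y_1,\dots,y_n\sim\mathcal N(0,\Sigma_0)$ in $\mathbb R^p$ and $S=\frac1n\sum_i y_iy_i^T$, the estimate of $J_0=\Sigma_0^{-1}$ is

$$\widehat J=\operatorname*{argmin}_{J\succ0}\ -\log\det J+\langle S,J\rangle+f(J).\tag{1}$$

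We measure its error by the symmetrized divergence

$$\mathcal E(\widehat J,J_0)=\mathtt D_\Psi(\widehat J,J_0)+\mathtt D_\Psi(J_0,\widehat J),\tag{2}$$

and write $\mathcal R(f,J_0)=\mathbb E\,\mathcal E(\widehat J,J_0)$. The error is infinite if (1) has no solution. A *convex regularizer* is any closed convex $f$ with values in $\mathbb R\cup\{+\infty\}$. It may depend on $n$ and on the model class, but not on the data.

### B. Scale-Free Regularization

The $\ell_1$ penalty in [1, Prop. 6] is tuned using $\|\Sigma_0\|_\infty$. Yet neither sparsity nor the error (2) is affected by a change of units $J\mapsto\Lambda J\Lambda$, with $\Lambda$ positive and diagonal. Fix $\kappa\ge2$ and consider the convex cone

$$\mathcal K=\{J\succ0:\ \kappa^{-1}\operatorname{diag}(J)\preceq J\preceq\kappa\operatorname{diag}(J)\}\tag{3}$$

of matrices that are well conditioned once scaled to unit diagonal. Let $\mathcal K_k$ consist of its members with at most $k$ nonzero entries. *Does some convex regularizer achieve the usual rate $k\log p/n$ on all of $\mathcal K_k$?*

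Existing ways of removing the units leave the framework of [1]. Standardizing the data [2], [3] makes the penalty depend on the sample. Penalizing partial correlations [4] gives a fixed, scale-invariant penalty that is not convex. In regression with one unknown scale, the organic lasso [5] is convex in the natural parameters and scale equivariant, with guarantees of slow-rate type.

Known limits on convex regularization concern other settings. They cover combinations of given norms [6], separable penalties with ill-conditioned designs [7], and regression in proportional asymptotics [8]. We know of no earlier lower bound over all convex $f$ in (1), and no earlier convex, scale-invariant sparsity penalty for it.

### C. Our Contribution

We show that the answer is no, and find the rate that convex regularizers can achieve. Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change between occurrences.

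*Proposition 1 (Best Convex Regularizer):* Let $p\ge C$, $2p\le k\le p^2$ and $n\ge C(k/p)\log p$. With $\psi(t)=\min\{t,\sqrt t\}$,

$$c\sqrt k\,\psi\Big(\frac pn\Big)\ \le\ \inf_{f\text{ convex}}\ \sup_{J_0\in\mathcal K_k}\mathcal R(f,J_0)\ \le\ C\sqrt k\,\psi\Big(\frac{p\log p}{n}\Big).\tag{4}$$

If also $(k/p)p^{\epsilon}\le n\le p^{1-\epsilon}$ for some $\epsilon>0$, the lower bound improves to $c_\epsilon\sqrt{kp\log p/n}$, matching the upper bound.

The upper bound is attained explicitly. For $u\in(0,\infty)^p$, put

$$f_u(J)=\lambda\sum_{i\ne j}\sqrt{u_iu_j}\,|J_{ij}|+\alpha\sum_i(1+\log u_i-u_iJ_{ii}).\tag{5}$$

Define $f_\star=\sup_uf_u$ on $\mathcal K$, and $f_\star=+\infty$ elsewhere. This function is convex. Substituting $u_i/\Lambda_{ii}^2$ for $u_i$ gives

$$f_\star(\Lambda J\Lambda)=f_\star(J)-2\alpha\log\det\Lambda,\tag{6}$$

so the resulting estimator commutes with every change of units.

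The *graph* of $J$ joins $i\neq j$ when $J_{ij}\ne0$. Let $r_m(J)$ be the fewest vertices whose removal leaves an adjacency matrix of spectral radius at most $m$.

*Proposition 2 (A Convex Scale-Invariant Regularizer):* Let $p\ge2$, $m\ge1$ and $n\ge Cm\log p$. Take $\lambda=C_0\sqrt{\log p/n}$ for a suitable $C_0=C_0(\kappa)$, and $\alpha=\lambda\sqrt{2\kappa m}$. For every $J_0\in\mathcal K$,

$$\mathcal R(f_\star,J_0)\le C\Big(\frac{pm\log p}{n}+r_m(J_0)\Big).\tag{7}$$

The loss in (4) disappears if the penalty stays fixed but convexity is dropped.

*Proposition 3:* If $k\ge p\ge2$ and $n\ge C\log p$, some data-independent nonconvex $f$ has $\mathcal R(f,J_0)\le Ck\log p/n$ for all $J_0\in\mathcal K_k$.

For example, take $k=2p$ and $n=\sqrt p$. The error per variable is of order $\sqrt{\log p/n}$ for the best convex regularizer, and at most of order $\log p/n$ without convexity. The lower bound makes no assumption of separability, symmetry or tractability, and uses only variances whose ratios are polynomial in $n$ and $p$. Outside the matching range we leave a gap of at most $\log p$, and we do not track the dependence on $\kappa$.

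Propositions 1 and 2 are proved in Section V, and Proposition 3 in Appendix B.

## II. Background

We write $\|\cdot\|$ for the operator norm of a matrix and $\widehat\Sigma=\widehat J^{-1}$. The principal submatrix of $M$ on $T$ is $M_T$, padded with zeros when convenient.

### A. The Log-Determinant Divergence

Let $\mu_i$ be the eigenvalues of $J_0^{-1}J$ and let $\chi(\mu)=\mu-1-\log\mu$. Then

$$\mathtt D_\Psi(J,J_0)=\sum_i\chi(\mu_i),\qquad\mathcal E(J,J_0)=\sum_i\frac{(\mu_i-1)^2}{\mu_i}.$$

Both are convex in $J$ and invariant under a common congruence. The first is twice the KL divergence of $\mathcal N(0,J)$ from $\mathcal N(0,J_0)$, so passing to principal submatrices cannot increase it. We will use that $\chi(\mu)\ge\mu/7$ for $\mu\ge2$, and that $\chi(1/\mu)\le C_a\chi(\mu)$ for $\mu\ge a>0$.

For convex $f$, optimality in (1) reads

$$\widehat\Sigma-S\in\partial f(\widehat J).\tag{8}$$

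### B. Random Matrices

A binomial variable with integer mean is at least its mean with probability at least $1/2$.

Seginer's theorem [9] concerns matrices with i.i.d. centered entries. It bounds the expected operator norm by an absolute constant times the sum of the expected largest row and column $\ell_2$ norms.

The next lemma is a version of an argument of Bourgain and Tzafriri [10]; see also [11]. Appendix A gives the proof. For $M\succeq0$, let $\omega(M)$ be the least trace of a diagonal matrix $\Omega\succeq M$. The function $\omega$ is convex.

*Lemma 4:* If $0\preceq\Gamma\preceq I_p$ and $T$ is a uniformly random set of $q$ indices, then $\mathbb E\,\omega(\Gamma_T)\le C\frac qp(q+\operatorname{tr}\Gamma)$.

## III. Interpretations of the Regularizer

### A. A Self-Weighted Graphical Lasso

By (5), $f_\star$ is a weighted $\ell_1$ penalty whose weights are selected by its own argument. At a diagonal $J$ the maximizer is $u_i=1/J_{ii}$, the variance of the $i$th variable. The threshold $\lambda\sqrt{u_iu_j}$ then tracks the noise level of $S_{ij}$. The term multiplying $\alpha$ makes this selection possible, at the cost of a bias on all $p$ diagonal entries. The constraint (3) is a scale-invariant form of the spectral constraint of Loh and Wainwright [12].

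### B. A Conic Program

On $\mathcal K$ we have

$$f_\star(J)=\min\Big\{-\alpha\sum_i\log\Big(J_{ii}-\frac\lambda\alpha\sum_{j\ne i}s_{ij}\Big):\ s_{ij}\ge0,\ s_{ij}s_{ji}\ge J_{ij}^2\Big\}.$$

Indeed, "$\le$" follows from $2\sqrt{u_iu_j}|J_{ij}|\le u_is_{ij}+u_js_{ji}$. For the converse, let $M$ have diagonal entries $\alpha J_{ii}$ and off-diagonal entries $-\lambda|J_{ij}|$. If $M\succ0$, a maximizing $u$ exists, and $s_{ij}=|J_{ij}|\sqrt{u_j/u_i}$ gives equality by stationarity. Otherwise $M$ has a nonnegative eigenvector $y$ with nonpositive eigenvalue, and $f_u(J)\to\infty$ along $\sqrt{u_i}=1+ty_i$.

Thus (1) becomes a determinant maximization problem with $O(p^2)$ second-order cone constraints. These are the constraints that describe scaled diagonal dominance [13].

### C. A Reverse Error Bound

Consider any Bregman denoiser, with $\bar x=x_0+z$ and $\widehat x=\nabla\Psi(\widehat\theta)$. Suppose $f(tv)\le o(t)$ as $t\to\infty$ for each $v$ in a set $V$. The subgradient inequality gives $\langle\bar x-\widehat x,v\rangle\le0$ on $V$. With $V^\circ$ the polar cone, this implies

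$$\|\widehat x-x_0\|_2\ge\operatorname{dist}(z,V^\circ).$$

The right-hand side depends on the *convex* conic hull of $V$, however simple the true parameter is. This is the mechanism behind our lower bound. Large-signal limits are also used to lower bound the risk of convex regression estimators in [14].

In particular, suppose a convex $f$ satisfies (6) and is finite on all positive definite matrices. Then $\widehat\Sigma\preceq S$, so (1) has no solution when $n<p$. A convex invariant penalty for high dimensions must therefore take the value $+\infty$.

## IV. Example: Graphs of Bounded Degree

For graphs of maximum degree $d$, convex regularizers do reach the usual worst-case rate. However, they must nearly pay that rate even on the empty graph.

*Corollary 5:* Let $C\le d\le p$ and $n\ge Cd\log p$. Let $\mathcal C$ be the set of $J_0\in\mathcal K$ whose graph has maximum degree at most $d$. With $m=d$, we have $\sup_{\mathcal C}\mathcal R(f_\star,\cdot)\le Cpd\log p/n$. Conversely, every convex $f$ satisfies

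$$\sup_{\mathcal C}\mathcal R(f,\cdot)\le cp\sqrt{d/n}\quad\Longrightarrow\quad\mathcal R(f,I)\ge c\,\frac{pd}{n}.$$

*Proof.* The first claim is (7), since $r_d=0$ on $\mathcal C$. For the second, apply Proposition 7 below with $m=b=\lfloor d/C_2\rfloor$ and $q$ the largest multiple of $2b$ not exceeding $p$. ■

For comparison, the diagonal maximum likelihood estimator has risk $2p/(n-2)$ at $I$. So a convex regularizer that adapts to unknown units cannot also adapt to an unknown degree, and some parameter like $m$ is unavoidable.

## V. Proofs of Main Results

### A. Upper Bound

By invariance, assume $J_0$ has unit diagonal. Put $Z=S-\Sigma_0$ and $\mathcal L(J)=\mathtt D_\Psi(J,J_0)$. A matrix $R\in\mathcal K$ with unit diagonal has squared row norms $(R^2)_{ii}\le\kappa$. For $J\in\mathcal K$, the sorted eigenvalues $\mu_i$ of $\Sigma_0J$ and the sorted diagonal entries $J_{(i)}$ satisfy

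$$\kappa^{-2}\le\mu_i/J_{(i)}\le\kappa^2.\tag{9}$$

The proof has four ingredients.

*a) Isolating vertices:* Obtain $J_1$ from $J_0$ by zeroing the off-diagonal entries in the rows and columns of a set $H$. Then $J_1\in\mathcal K$. At most $2|H|$ eigenvalues of $\Sigma_0J_1$ differ from one, so (9) gives $\mathcal L(J_1)\le C|H|$.

*b) Curvature:* On $\mathcal K$, the divergence controls linear functionals with short rows.

*Lemma 6:* There is $c_0=c_0(\kappa)\in(0,1]$ such that, for every symmetric $B$ whose rows have $\ell_2$ norm at most $c_0$, and every $J\in\mathcal K$,

$$|\langle B,J-J_0\rangle|\le\tfrac12\mathcal L(J)+C\|B\|_F^2.$$

*Proof.* Let $F=\{i:J_{ii}>2\kappa^2\}$. By (9),

$$\sum_{i\in F}J_{ii}\le\kappa^2\sum_{\mu_i>2}\mu_i\le7\kappa^2\mathcal L(J).\tag{10}$$

Let $R$ be $J$ scaled to unit diagonal. Assign each entry with an index in $F$ to the index $i$ with the larger diagonal value, so that $i\in F$ and $|J_{ij}|\le J_{ii}|R_{ij}|$. By Cauchy–Schwarz in each row, these entries contribute at most $2c_0\sqrt\kappa\sum_{i\in F}(J_{ii}+1)$. This is at most $\mathcal L(J)/4$ for small $c_0$.

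On $F^c$, both $J$ and $J_0$ are bounded by $2\kappa^3I$, where $\Psi$ is strongly convex. Monotonicity under submatrices gives $\|(J-J_0)_{F^c}\|_F^2\le C\mathcal L(J)$. The remaining entries therefore contribute at most $\mathcal L(J)/4+C\|B\|_F^2$. ■

*c) The maximizing weights:* Let $A$ be an adjacency matrix with $\|A\|\le m$, and set $w=2(I-A/2m)^{-1}\mathbf 1$. Then $w\ge2\cdot\mathbf 1$, $Aw\le2mw$ and $\|w\|_2\le4\sqrt p$.

Suppose $J_1\in\mathcal K$ has unit diagonal and its graph is contained in that of $A$. The function $u\mapsto f_u(J_1)$ is concave, and its stationary points are the fixed points of

$$\Phi(u)_i=1+\frac\lambda\alpha\sqrt{u_i}\sum_{j\ne i}|(J_1)_{ij}|\sqrt{u_j}.$$

For $\mathbf 1\le u\le w$, Cauchy–Schwarz gives

$$1\le\Phi(u)_i\le1+\sqrt{\frac{u_i(Au)_i}{2m}}\le1+\frac{w_i}2+\frac{(Aw)_i}{4m}=w_i.$$

By Brouwer's theorem, this box contains a maximizer $u$. Since $f_\star\ge f_u$ with equality at $J_1$, we have $\partial f_u(J_1)\subseteq\partial f_\star(J_1)$.

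*d) Rare samples:* Let $Z^\circ$ be $Z$ with its entries clipped to $[-\lambda,\lambda]$, and let $Z^+=Z-Z^\circ$. Each $Z_{ij}$ is an average of centered subexponential variables. For large $C_0$, Bernstein's inequality gives $\Pr[|Z_{ij}|>\lambda]\le2p^{-20}$ and $\mathbb EZ_{ij}^8\le C/n^4$. By Cauchy–Schwarz,

$$\mathbb E\|Z^+\|_F^4\le Cp^{-6}n^{-2}.\tag{11}$$

Call the sample *regular* if $\|Z^+\|_F\le c_0/2$.

Taking $u_i=1/J_{ii}$ and using Hadamard's inequality, the objective in (1) is at least $\sum_i[S_{ii}J_{ii}/\kappa-(1+\alpha)\log J_{ii}]$. So $\widehat J$ exists almost surely. Differentiating the objective along $\Lambda\widehat J\Lambda$ and using (6) gives

$$\sum_jS_{ij}\widehat J_{ij}=1+\alpha\quad\text{for all }i.\tag{12}$$

The assumption on $n$ ensures $\alpha\le c_0/4$ and $n\ge5$. Put $t_i=S_{ii}\widehat J_{ii}$. By (3) and (12), $\sum_it_i\le2\kappa p$ and $1\le\sqrt{t_i}\sum_j\sqrt{t_j}$. Hence $t_i\ge1/(2\kappa p^2)$, and

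$$\mathcal E(\widehat J,J_0)\le\kappa^2\sum_i\big(\widehat J_{ii}+1/\widehat J_{ii}\big)\le Cp^2\sum_i(S_{ii}+1/S_{ii}).$$

Thus $\mathbb E\,\mathcal E^2\le Cp^6$. By (11), Markov's inequality and Cauchy–Schwarz, irregular samples contribute at most $C/n$ to the risk.

*Proof.* [of Proposition 2] Isolate $r_m(J_0)$ vertices so that the remaining adjacency matrix $A$ has $\|A\|\le m$, and define $w$ as in c). Also isolate the vertices with $w_i>c_0/(6\alpha)$, of which there are at most $C\alpha^2p$. By a), the resulting $J_1$ satisfies $\mathcal L(J_1)\le C(r_m(J_0)+\alpha^2p)$.

Take $u$ from c) and define $G\in\partial f_\star(J_1)$ by

$$G_{ij}=\begin{cases}-\alpha u_i&i=j,\\ \lambda\sqrt{u_iu_j}\operatorname{sign}(J_1)_{ij}&ij\text{ an edge of }J_1,\\ -Z^\circ_{ij}&\text{otherwise.}\end{cases}$$

Row $i$ of $Z^\circ+G$ has squared norm at most

$$4\alpha^2u_i^2+4\lambda^2u_i(Au)_i\le8\alpha^2w_i^2.$$

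At an isolated vertex, $u_i=1$ and the row norm is at most $2\alpha$. So on a regular sample, $B=Z+G$ has row norms at most $c_0$, and $\|B\|_F^2\le C\alpha^2p+2\|Z^+\|_F^2$.

By (8) and monotonicity of $\partial f_\star$,

$$\mathcal L(\widehat J)+\mathtt D_\Psi(J_1,\widehat J)-\mathcal L(J_1)=\langle\Sigma_0-\widehat\Sigma,\widehat J-J_1\rangle\le-\langle B,\widehat J-J_1\rangle.$$

Applying Lemma 6 at $\widehat J$ and at $J_1$ yields

$$\tfrac12\mathcal L(\widehat J)+\mathtt D_\Psi(J_1,\widehat J)\le\tfrac32\mathcal L(J_1)+C\|B\|_F^2.\tag{13}$$

It remains to bound $\mathtt D_\Psi(J_0,\widehat J)=\sum_i\chi(1/\mu_i)$, where $\mu_i$ are the sorted eigenvalues of $\Sigma_0\widehat J$. The sorted eigenvalues $\nu_i$ of $J_1^{-1}\widehat J$ satisfy $\nu_i\le\kappa^2\mu_i$. If $\mu_i\ge1/(2\kappa^2)$, then $\chi(1/\mu_i)\le C\chi(\mu_i)$. Otherwise $\nu_i<1/2$, and $\chi(1/\mu_i)\le1/\mu_i\le7\kappa^2\chi(1/\nu_i)$.

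Hence $\mathcal E(\widehat J,J_0)$ is at most $C$ times the left-hand side of (13). Taking expectations and using d) proves (7). ■

### B. Lower Bound

All constants in this subsection are absolute.

*Proposition 7:* There are $C_2\ge2$ and $c>0$ with the following property. Let $m,b,q$ be positive integers with $\log b\le m\le b\le n$, where $q\le p$ is a multiple of $2b$. Suppose

$$\tau:=\sqrt{m\log(eb/m)/n}\le c.$$

For convex $f$, let $\rho$ be the supremum of $\mathcal R(f,J_0)$ over those $J_0\in\mathcal K$ whose graph has maximum degree at most $C_2m$ and at most $q$ non-isolated vertices. If $\rho\le c\min\{q,p\tau\}$, then

$$\rho_0:=\mathcal R(f,I)\ge cp\tau^2.$$

The idea is to find a sparse pattern in pure noise and make it the true graph on variables of very small variance. An estimator that recovers this graph cannot remove the pattern from the noise without paying a bias. There are three ingredients.

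*a) Comparing two experiments:* Let $\widehat J$ and $\widehat J'$ solve (1) for inputs $S,S'\succeq0$. Monotonicity in (8), which is the firm nonexpansiveness used in [1], gives

$$\langle\widehat\Sigma-S,\widehat J'\rangle\le\langle\widehat\Sigma-S,\widehat J\rangle+\langle\widehat\Sigma'-S',\widehat J'-\widehat J\rangle\le2p+\langle S',\widehat J\rangle.$$

Draw $S'$ from a model $J'\succeq I/2$ with finite risk. For every $S$ at which $\widehat J$ exists, we obtain

$$\langle\widehat\Sigma-S,\mathbb E\widehat J'\rangle\le2p+2\operatorname{tr}\widehat J.\tag{14}$$

*b) A pattern in the noise:* From now on $S=X^TX/n$, with $X$ an $n\times p$ standard Gaussian matrix. Independently of $X$, choose uniformly at random $h=q/2b$ pairs $(U,V)$ of index sets of size $b$, all disjoint. Let $T$ be their union.

For one pair, put $Q=X_U(X_U^TX_U)^{-1/2}$ and $N=Q^TX_V$, where subscripts on $X$ select columns. Then $N$ is a $b\times b$ standard Gaussian matrix independent of $X_U$, and

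$$X_U^TX_V=(X_U^TX_U)^{1/2}N,\qquad X_V^TX_V=N^TN+X_V^T(I-QQ^T)X_V.$$

The last term is independent of $N$ and has mean $(n-b)I$. By rotation invariance, $\mathbb E(X_U^TX_U)^{1/2}=sI$ for a scalar $s$. A uniformly chosen singular value of $X_U$ has second moment $n$ and fourth moment $n(n+b+1)\le3n^2$. Hölder's inequality then gives $n/3\le s^2\le n$.

For $g\sim\mathcal N(0,1)$, choose $t\ge0$ with $\Pr[|g|>t]=m/b$. Put $a=\mathbb E[g\mid g>t]$, so that $a^2\asymp\log(eb/m)$. Let $\Xi_{ij}=\operatorname{sign}(N_{ij})\mathbf 1\{|N_{ij}|>t\}$. A standard Gaussian conditioned on an interval has variance at most one, so

$$\mathbb E[N\mid\Xi]=a\Xi,\qquad\mathbb E[N^TN\mid\Xi]\preceq a^2\Xi^T\Xi+bI.$$

The squared row and column norms of $\Xi$ are binomial with mean $m$. By the exponential moment bound, the largest of either kind has mean at most $\log b+(e-1)m\le em$. Seginer's theorem gives $\Pr[\|\Xi\|>C_1\sqrt m]\le1/4$ for some $C_1\ge2$.

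Call a pair *good* if $\|\Xi\|\le C_1\sqrt m$ and $\|\Xi\|_F^2\ge bm$. Each pair is good with probability at least $1/4$. Hence, with probability at least $1/7$, at least $h/8$ pairs are good.

Let $W$ have the block

$$\frac1{2C_1\sqrt m}\begin{pmatrix}0&\Xi\\ \Xi^T&0\end{pmatrix}$$

on each good pair, and be zero elsewhere. Then $\|W\|\le1/2$, and each row has at most $C_2m$ nonzeros, where $C_2=C_1^2$. If at least $h/8$ pairs are good, then $\|W\|_F^2\ge c_1q$ with $c_1=1/(32C_1^2)$.

Let $\mathcal F$ be the finite $\sigma$-field generated by the pairs and their matrices $\Xi$, and put $\bar S=\mathbb E[S\mid\mathcal F]$. Negating all columns of one pair preserves $\Xi$, so $\bar S$ vanishes between distinct pairs. On the union $T_0$ of the good pairs, the formulas above give

$$\bar S_{T_0}\preceq(1+\beta^2)I_{T_0}+\beta W,\qquad\beta:=\frac{2C_1sa\sqrt m}{n}\asymp\tau.\tag{15}$$

*c) Avoiding concentrated bias:* Let $\Gamma$ be the positive part of $I-\widehat\Sigma$. Then $0\preceq\Gamma\preceq I$, $\widehat\Sigma\succeq I-\Gamma$ and $\|\Gamma\|_F^2\le\mathcal E(\widehat J,I)$. Consequently $\mathbb E\operatorname{tr}\Gamma\le p\delta$, where $\delta=\sqrt{\rho_0/p}$. Also $\mathbb E(\operatorname{tr}S+\operatorname{tr}\widehat J)\le3p+\rho_0\le4p$, because $\rho_0\le\rho\le q$.

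Put $\bar\Gamma=\mathbb E[\Gamma\mid\mathcal F]$. Since $T$ is independent of $\Gamma$, Lemma 4 applies. By Jensen's and Markov's inequalities, some atom of $\mathcal F$ has at least $h/8$ good pairs and satisfies

$$\operatorname{tr}\bar\Gamma_T\le Cq\delta,\qquad\omega(\bar\Gamma_T)\le Cq\Big(\frac qp+\delta\Big),\qquad\mathbb E[\operatorname{tr}S+\operatorname{tr}\widehat J\mid\mathcal F]\le Cp.\tag{16}$$

Fix this atom, so that $T$, $W$, $\bar S$ and $\bar\Gamma$ are deterministic.

Let $\Omega$ attain $\omega(\bar\Gamma_T)$. Remove from $T_0$ the indices with $\Omega_{ii}>\operatorname{tr}\Omega/(c_1q)$, call the remainder $T'$, and put $W'=W_{T'}$. At most $c_1q$ indices are removed, and each reduces $\|W\|_F^2$ by at most $1/2$. Therefore

$$\|W'\|_F^2\ge c_1q/2,\qquad\|\bar\Gamma_{T'}\|\le C(q/p+\delta).\tag{17}$$

*Proof.* [of Proposition 7] Let $R=I-W'$ and $J'=\Lambda R\Lambda$. Here $\Lambda$ is diagonal, equal to $\sqrt L\ge1$ on $T'$ and to one elsewhere. Then $J'\succeq I/2$, and $J'$ is among the models defining $\rho$. Write $\mathbb E\widehat J'=\Lambda\bar R\Lambda$. Convexity and invariance give $\mathcal E(\bar R,R)\le\rho$.

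Let $\mu_i$ be the eigenvalues of $R^{-1}\bar R$ and put $e_i=(\mu_i-1)^2/\mu_i$, so that $\sum_ie_i\le\rho$. Since $\mu_i\le2+e_i$ and $R\preceq\frac32I$,

$$\bar R\preceq3I+Y\quad\text{for some }Y\succeq0\text{ with }\operatorname{tr}Y\le\tfrac32\rho.\tag{18}$$

We also have $|\mu_i-1|\le\sqrt{e_i}+e_i$. The matrix $R^{1/2}W'R^{1/2}$ has rank at most $q$ and norm at most one, and $\operatorname{tr}W'=0$. By von Neumann's trace inequality and $\rho\le cq$,

$$-\langle W',\bar R\rangle\ge\|W'\|_F^2-\sqrt{q\rho}-\rho\ge c_1q/4.\tag{19}$$

Now average (14) over the chosen atom. With $M=I-\bar\Gamma-\bar S$, this gives $\langle M,\Lambda\bar R\Lambda\rangle\le Cp$. By (16) and (18), $\|M\|\le Cp$ and $\operatorname{tr}\bar R\le Cp$. The three blocks other than $T'\times T'$ therefore contribute at most $Cp^2\sqrt L$ in absolute value, and

$$\langle M_{T'},\bar R\rangle\le Cp^2/\sqrt L.$$

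Substituting (15), and then using (16)–(19) and $\rho\le q$, we obtain

$$\begin{aligned}\frac{c_1q\beta}{4}&\le\langle\beta^2I_{T'}+\bar\Gamma_{T'},\,3I+Y\rangle+\frac{Cp^2}{\sqrt L}\\&\le Cq\Big(\beta^2+\delta+\frac\rho p\Big)+\frac{Cp^2}{\sqrt L}.\end{aligned}$$

Recall that $\beta\asymp\tau\ge n^{-1/2}$. For small $c$, the terms $\beta^2$ and $\rho/p$ are absorbed into the left-hand side. So is the last term, once $L$ is a large multiple of $np^4$. What remains is $\tau\le C\delta$, as claimed. ■

### C. Choosing the Parameters

*Proof.* [of Proposition 1] For $J_0\in\mathcal K_k$, removing the vertices of degree above $m$ shows that $r_m(J_0)\le k/m$. Moreover $r_{\sqrt k}(J_0)=0$, since the Frobenius norm bounds the spectral radius. Take $m=\sqrt{k\min\{1,n/(p\log p)\}}$. Then $m\ge1$, and $m\log p/n\le\sqrt{k\log p/(pn)}$ is small. Proposition 2 gives the upper bound.

For the lower bounds, let $q$ be the largest multiple of $2b$ not exceeding $\min\{p,k/(2C_2m)\}$. The models in Proposition 7 then have at most $p+C_2mq\le k$ nonzeros. Whenever $q>0$ and the conditions on $m,b,\tau$ hold, that proposition and $\rho\ge\rho_0$ give

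$$\sup_{\mathcal K_k}\mathcal R(f,\cdot)\ge c\min\Big\{\frac km,\ \frac{pm\log(eb/m)}{n}\Big\}.\tag{20}$$

First take $m=b=\lceil c_2\sqrt{k\min\{1,n/p\}}\,\rceil$ with $c_2$ small. The square root lies between $1$ and $\min\{n,\sqrt k\}$, and $\sqrt k\le p$. Since $n$ and $p$ are large, all the conditions hold, and (20) is the lower bound in (4).

In the remaining range, take $m=\lceil\sqrt{kn/(p\log p)}\,\rceil$ and $b=m\lceil p^{\epsilon/4}\rceil$. Then $m\ge p^{\epsilon/2}/\sqrt{\log p}$, $b\le Cnp^{-\epsilon/4}$ and $bm\le Ckp^{-3\epsilon/4}$. The conditions hold for $p\ge p_0(\epsilon)$, and (20) gives $c_\epsilon\sqrt{kp\log p/n}$. Smaller $p$ are covered by (4) after decreasing $c_\epsilon$. ■

## Appendix

### A. Details: Random Submatrices in Section II

*Proof.* [of Lemma 4] By semidefinite duality, $\omega(M)$ is the maximum of $\langle M,Y\rangle$ over $Y\succeq0$ with unit diagonal. For $M\succeq0$, the little Grothendieck inequality [15] bounds this by $\frac\pi2\max_{x_i=\pm1}x^TMx$. Write $\Gamma_{ij}=\langle a_i,a_j\rangle$. Then $\omega(\Gamma_T)\le\frac\pi2\varphi(T)^2$, where

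$$\varphi(T)=\sup_{\|v\|_2\le1}\sum_{i\in T}|\langle v,a_i\rangle|.$$

Let $\widetilde T$ contain each index independently with probability $q/p$. Since $\varphi$ is monotone and $\Pr[|\widetilde T|\ge q]\ge1/2$, we have $\mathbb E\varphi(T)^2\le2\,\mathbb E\varphi(\widetilde T)^2$.

Because $\Gamma\preceq I$, the sum over $\widetilde T$ has mean at most $q/\sqrt p$ for each $v$. By symmetrization and contraction [16, Lemma 6.3 and Theorem 4.12], the supremum of the centered sums has $L^2$ norm at most

$$4\Big(\mathbb E\Big\|\sum_{i\in\widetilde T}\varepsilon_ia_i\Big\|_2^2\Big)^{1/2}=4\sqrt{(q/p)\operatorname{tr}\Gamma},$$

where the $\varepsilon_i$ are independent random signs. Adding the two bounds and squaring proves the lemma. ■

### B. Details: The Nonconvex Regularizer in Section I

*Proof.* [of Proposition 3] Use the normalization and notation of Section V-A, and put $d=\lfloor c_0^2/(8\lambda^2)\rfloor\ge1$. Let $f$ be zero on the members of $\mathcal K_k$ with at most $d$ nonzeros per row, and $+\infty$ elsewhere. Let $\widehat J$ be any measurable choice of global minimizer. Since (6) holds with $\alpha=0$, ingredient d) applies, including (12). It suffices to consider regular samples.

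Isolate the at most $Ck\lambda^2$ vertices whose rows in $J_0$ have more than $d$ nonzeros. This gives a feasible $J_1$. Let $B$ be $Z$ restricted to the union of the supports of $\widehat J$ and $J_1$. Its rows have norm at most $\lambda\sqrt{2d}+c_0/2\le c_0$. Comparing objective values gives $\mathcal L(\widehat J)\le\mathcal L(J_1)-\langle B,\widehat J-J_1\rangle$, so Lemma 6 yields

$$\mathcal L(\widehat J)\le C(k\lambda^2+\|Z^+\|_F^2).$$

To control the reverse divergence, let $\widehat R$ be $\widehat J$ scaled to unit diagonal, and put $M_{ij}=\widehat R_{ij}S_{ij}$. The absolute row and column sums of $M$ are at most $\sqrt\kappa(\kappa+c_0)$. By (12) and Cauchy–Schwarz,

$$1/\widehat J_{ii}\le C\sum_j|M_{ij}|\widehat J_{jj}.$$

By (9), the set $H=\{i:\widehat J_{ii}<1/(2\kappa^2)\}$ has size at most $C\mathcal L(\widehat J)$. Sum the last display over $H$, splitting according to whether $\widehat J_{jj}>2\kappa^2$. With (10), this gives $\sum_{i\in H}1/\widehat J_{ii}\le C\mathcal L(\widehat J)$.

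By (9) again, the eigenvalues $\mu_i<1/(2\kappa^4)$ of $\Sigma_0\widehat J$ satisfy $\sum1/\mu_i\le C\mathcal L(\widehat J)$. All other eigenvalues satisfy $\chi(1/\mu_i)\le C\chi(\mu_i)$. Hence $\mathcal E(\widehat J,J_0)\le C\mathcal L(\widehat J)$, and taking expectations completes the proof. ■
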